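# Reusing the Training Set as Class Representation in Multi-class to Binary Reduction: Minimax Rates for the Balanced Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-class to binary reduction of Joshi et al., each class is represented by its own training documents, and one scorer shared by all classes is fitted on a rebalanced sample of those same documents. We ask what this reuse costs. Consider $K$ classes with at least $\lambda$ expected examples each, and scorers of VC dimension $V$, and put $L=\log(K/V)$. If the class frequencies are known, a weighted leave-one-out rule has excess balanced risk $O(\sqrt{V/K})$, however rare the classes are. If they are unknown, leave-one-out is inconsistent. The minimax excess risk is then of order $L^{-1}e^{-\Theta(\sqrt{\lambda L})}$ for $\lambda\le L$, and $\sqrt{V/K}\,e^{\Theta(L^{3/2}/\sqrt\lambda)}$ for $\lambda\ge L$. The usual rate therefore returns exactly when $\lambda$ reaches order $\log^3(K/V)$. These rates are attained by an explicit binary reduction with signed weights, which uses fewer pairs than there are training examples.

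## 1 Introduction

Large text collections have tens of thousands of categories, most of which contain only a handful of documents. Joshi, Amini, Partalas, Iutzeler and Maximov [1] merge the training documents of each class into a *mega-document*. They describe a document/class pair by ten similarity features and learn a single scorer on these features, after resampling the training set so that all classes weigh the same.

The training set thus serves twice: it defines the features, and it selects the scorer. The bounds of [1] regard the feature map as fixed. This is a substantial simplification, since one document can make up half of a mega-document. We study how well the scorer can be selected once both uses are accounted for.

Two lines of work come close to this question. The first gives guarantees for class-balanced losses [2, 3] and for contrastive risks with very many classes [4]. There the candidate predictors form a class fixed in advance, whereas here every candidate contains the whole training set. The resulting leakage is familiar from target encoding, where CatBoost [5] avoids it by encoding each example with earlier examples only.

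The second line concerns unseen species. Good's estimator [6] is a leave-one-out estimate of a frequency-weighted quantity; see [7] for recent results on variants involving similarity. When all species count equally, polynomial approximation is needed. For the support size, Wu and Yang [8] obtained the minimax normalized error $\exp(-\Theta(\sqrt{\lambda\log K}\vee\lambda\vee1))$, and Polyanskiy and Wu [9] explained such results by a general duality. The difficulty in that problem comes from classes that were never observed, and it disappears once $\lambda\gg\log K$.

**Contributions.** We determine the minimax excess balanced risk for every $\lambda$, up to absolute constants in front of the rates and in their exponents. Unobserved classes play no role, because all scorers fail on them alike. The obstacle is that assessing a class represented by $n$ documents takes $n+1$ documents, for every $n$. It persists well after all classes have been seen, and it produces a second transition at $\lambda\asymp\log^3(K/V)$ that has no counterpart in [8]. We also show that knowledge of the class frequencies removes the obstacle. For rare classes, allowing arbitrary classifiers does not remove it. To our knowledge, no minimax rate was previously known for this problem.

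## 2 A signed multi-class to binary reduction

The sample consists of $m$ i.i.d. labeled documents. Class $k\in[K]$ has probability $\mu_k>0$, document distribution $P_k$ and expected size $\lambda_k=m\mu_k$. Its training documents, in order of appearance, are $x_{k,1},\dots,x_{k,N_k}$. They form a multiset $S_k$, the *profile* of the class. We write $S_k^n$ for the multiset of the first $n$ of them.

A *scorer* assigns a value $f(x,A)\in[-\infty,\infty)$ to a document $x$ and a profile $A$. Its pairwise loss is
$$\ell_f(x,A,A')=\mathbf 1\{f(x,A)\le f(x,A')\}.$$
We consider classes $\mathcal F$ for which $\{\ell_f:f\in\mathcal F\}$ has VC dimension at most $V\ge1$, under the usual measurability conventions. Linear scorers on $p$ arbitrary features $\phi(x,A)$ have $V\le p$. This covers the features of [1] when collection-wide statistics, such as inverse document frequencies, are held fixed.

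At prediction time the full profiles are used. Set $e_{kl}(f)=\mathbb E_{x\sim P_k}\ell_f(x,S_k,S_l)$ if $N_k\ge1$. If $N_k=0$, set $e_{kl}(f)=1$, so that a class without training documents always counts as an error. For a probability vector $w$, let
$$R_w(f)=\sum_{k=1}^K\frac{w_k}{K-1}\sum_{l\ne k}e_{kl}(f).$$
The choice $w=\mu$ gives the ranking risk of [1]. Uniform $w$ gives the *balanced risk* $R$, which is the target of rebalancing. These risks depend on the sample through the profiles.

Throughout, $K\ge60V$, so that $L=\log(K/V)\ge4$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $p_j(t)=e^{-t}t^j/j!$, with $p_j=0$ for $j<0$.

### 2.1 Dyadic pairs built on truncated profiles

All our upper bounds use the following procedure.

> **Algorithm 1.** *Input:* the sample and real weights $\omega_k(n,j)$ for $1\le n<j$.
>
> 1. For each class $k$, draw one adversarial class $l(k)\ne k$, uniformly and independently.
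> 2. Return a minimizer $\hat f\in\mathcal F$ of
> $$\hat R(f)=\frac1K\sum_{k=1}^K\sum_{n=1}^{N_k-1}\omega_k(n,N_k)\,\ell_f\big(x_{k,n+1},S_k^n,S_{l(k)}\big).$$

Comparing each document with its predecessors is the device of [5]; our work lies in the choice of weights. Up to an additive constant, a negative weight amounts to flipping the binary label of the pair. Step 2 is thus a weighted binary classification problem with fewer than $m$ pairs.

### 2.2 Known class frequencies

**Theorem 1.** *Let $\omega_k(j-1,j)=Kw_k\,j/\lambda_k$, and let all other weights be zero. For every distribution,*
$$\mathbb E\Big[R_w(\hat f)-\inf_{\mathcal F}R_w\Big]\le C\Big(V\sum_kw_k^2\Big)^{1/2}.$$

For $w=\mu$, these weights require no knowledge of the distribution. For the balanced risk, the bound is $C\sqrt{V/K}$, but the weights require the true frequencies. Section 3 shows that the empirical frequencies cannot replace them.

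### 2.3 Unknown class frequencies

Define the minimax excess risk
$$\mathcal E=\sup_{\mathcal F}\ \inf_{\hat f}\ \sup_{\min_k\lambda_k\ge\lambda}\ \mathbb E\Big[R(\hat f)-\inf_{\mathcal F}R\Big].$$
The first supremum is over document spaces and classes of VC dimension at most $V$. The infimum is over randomized rules with values in $\mathcal F$, which may depend on $\lambda$. The main result follows.

**Theorem 2.** *Let $m\ge C_0K\max(1,\lambda)$, where $C_0$ is a large absolute constant.*

*(a) If $0\le\lambda\le L$, then*
$$\frac cL\,e^{-C\sqrt{\lambda L}}\ \le\ \mathcal E\ \le\ \frac CL\,e^{-c\sqrt{\lambda L}}.$$

*(b) If $\lambda\ge L$, then*
$$c\sqrt{\frac VK}\,\exp\Big(\frac{cL^{3/2}}{\sqrt\lambda}\Big)\ \le\ \mathcal E\ \le\ C\sqrt{\frac VK}\,\exp\Big(\frac{CL^{3/2}}{\sqrt\lambda}\Big).$$

*The upper bounds hold for every $m$. They are attained by Algorithm 1 with explicit weights that depend only on $\lambda$ and $L$.*

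As $K/V$ grows, the theorem gives the following regimes.

| Smallest expected class size | Minimax excess balanced risk |
|---|---|
| unrestricted | $\Theta(1/L)$ |
| $\lambda\asymp1$ | $e^{-\Theta(\sqrt L)}$ |
| $\lambda\asymp L$ | $(V/K)^{\Theta(1)}$ |
| $L\ll\lambda\ll L^3$ | $(V/K)^{1/2-o(1)}$, but $\gg\sqrt{V/K}$ |
| $\lambda\gtrsim L^3$ | $\Theta(\sqrt{V/K})$ |

The same rates hold for estimating $R$ uniformly over $\mathcal F$. Indeed, the upper bounds are proved in that form, and a uniform error $\epsilon$ gives excess risk at most $2\epsilon$.

Given the profiles, $R$ does not involve $\mu$. Yet knowing $\mu$ improves the rate from $1/L$ to $\sqrt{V/K}$. This resembles the effect of known propensity scores found by Robins and Ritov [10].

The proofs are in the appendix. The weights must reproduce each Poisson probability $p_n(t)$ from $p_{n+1}(t),p_{n+2}(t),\dots$, simultaneously for all $t\ge\lambda$. Part (a) adapts the approximation and moment-matching methods of [8]. In part (b), the task becomes one-sided prediction of a sequence whose spectrum is essentially confined to an arc of length $\sqrt{L/\lambda}$. The Szegő–Kolmogorov prediction formula suggests that accuracy $e^{-L}$ on this arc costs a factor $e^{\Theta(L\sqrt{L/\lambda})}$ in noise. We prove that it does.

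### 2.4 Leaving the class of scorers

A rule might try to escape the lower bound by returning an arbitrary function $\hat F(x,k)$. Its balanced risk is defined as above, with $\hat F(x,k)$ in place of $f(x,S_k)$. For rare classes this freedom does not help.

**Theorem 3.** *Let $K\ge C$, $0\le\lambda\le c\log K$ and $m\ge C_0K\max(1,\lambda)$. There are two scorers $f_+,f_-$ with the following property. For every rule $\hat F$, some distribution with $\min_k\lambda_k\ge\lambda$ satisfies*
$$\mathbb E\Big[R(\hat F)-\min_\pm R(f_\pm)\Big]\ge\frac{c}{\log K}\,e^{-C\sqrt{\lambda\log K}}.$$
*Documents consist of two binary words and an uninformative identifier that breaks ties.*

## 3 An example from text classification

The usual procedures already fail with features that detect common words. Let $m=2K$, and let a document consist of a title word and a body word.

- Two thirds of the classes have $\lambda_k=1$. Their title is a word private to the class, and their body is drawn from a nonatomic distribution.
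- The remaining classes have $\lambda_k=4$, and the roles of title and body are exchanged.

Let $f_1(x,A)$ indicate that the title of $x$ occurs in $A$, and let $f_2(x,A)$ do the same for the body. As $K\to\infty$, in probability,
$$1-R(f_1)\to\tfrac23(1-e^{-1})\approx0.421,\qquad 1-R(f_2)\to\tfrac13(1-e^{-4})\approx0.327.$$

If training documents stay in their own profiles, both scorers have training loss zero, so the loss cannot separate them.

Now use leave-one-out, with equal total weight for each observed class. A scorer succeeds only on classes of its kind with at least two documents. The numbers of such classes, divided by $K$, tend to
$$\tfrac23(1-2e^{-1})\approx0.176\ \text{ for }f_1,\qquad\tfrac13(1-5e^{-4})\approx0.303\ \text{ for }f_2.$$
Hence leave-one-out selects $f_2$, and its excess risk tends to about $0.094$. Holding out a random half of the sample also selects $f_2$, since $\frac23(1-e^{-1/2})^2<\frac13(1-e^{-2})^2$. By Theorem 2, the excess risk of Algorithm 1 tends to zero.

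## 4 Conclusion

Building the class representations and selecting the scorer on one sample is harmless for the balanced risk when the class frequencies are known. Otherwise it is harmless, in the worst case, exactly when every class has at least of order $\log^3(K/V)$ expected examples.

We have not matched the constants in the exponents. The lower bound in Theorem 2(b) uses scorers that are sensitive to the exact size of a profile, and smoother scorers may allow better rates. We have not studied convex surrogates or run experiments.

## A Theory Part

### A.1 Technical Lemmas

We write $\|\cdot\|$ for the total variation norm of a signed measure, and $Z\ell$ for the integral of $\ell$ against $Z$.

**Lemma 1.** *Let $Z_1,\dots,Z_J$ be independent random signed measures on triples $(x,A,A')$. Then*
$$\mathbb E\sup_f\Big|\sum_i(Z_i\ell_f-\mathbb EZ_i\ell_f)\Big|\le C\Big(V\sum_i\mathbb E\|Z_i\|^2\Big)^{1/2}.$$

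*Proof.* Symmetrize with Rademacher signs $\epsilon_i$, and condition on the $Z_i$. Draw $\xi_i\sim|Z_i|/\|Z_i\|$ independently, and let $s_i$ be the sign of $Z_i$ at $\xi_i$. Then $Z_i\ell_f=\|Z_i\|\,\mathbb E[s_i\ell_f(\xi_i)]$.

By Jensen's inequality, it suffices to bound $\mathbb E_\epsilon\sup_f|\sum_i\epsilon_i\|Z_i\|\ell_f(\xi_i)|$ for fixed $\xi_i$. Apply Dudley's integral and the uniform entropy bound for VC classes [11, Cor. 2.2.8, Thm. 2.6.7] to the measure with masses proportional to $\|Z_i\|^2$ at the $\xi_i$. This gives $C(V\sum_i\|Z_i\|^2)^{1/2}$. Now take expectations. ∎

In the *Poisson model*, the classes are independent. Class $k$ consists of the first $N_k\sim\mathrm{Poi}(\lambda_k)$ terms of an independent i.i.d. sequence from $P_k$.

**Lemma 2.** *Let $I\subset[K]$ have $\mu(I)<1$. The actual law of the documents of the classes in $I$ has density at most $1/(1-\mu(I))$ with respect to their law in the Poisson model. In particular, the total variation distance between these laws is at most $\mu(I)$.*

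*Proof.* The two laws agree given $\sum_{k\in I}N_k$. The density is therefore the ratio of the $\mathrm{Bin}(m,\mu(I))$ and $\mathrm{Poi}(m\mu(I))$ probabilities. This ratio is at most $1/(1-\mu(I))$ by [12, Thm. 1]. ∎

Let $R_w^\circ=R_w-\sum_kw_k\mathbf 1\{N_k=0\}$. The subtracted term does not depend on $f$, so the excess risk of Algorithm 1 is at most $2\sup_f|\hat R-R_w^\circ|$.

**Lemma 3.** *Define*
$$\beta_k=\sum_{n\ge1}\Big|\sum_{j>n}\omega_k(n,j)p_j(\lambda_k)-Kw_kp_n(\lambda_k)\Big|,\qquad B_k=Kw_k+\sum_{n=1}^{N_k-1}|\omega_k(n,N_k)|.$$
*If $\sum_k\mathbb EB_k^2\le M$ in both models, then in the actual model*
$$\mathbb E\sup_f|\hat R(f)-R_w^\circ(f)|\le\frac CK\Big(\sum_k\beta_k+\sqrt{VM}\Big).$$

*Proof.* Let $\bar R$ be the average of $\hat R$ over the adversarial classes. Lemma 1, applied conditionally on the sample, gives $\mathbb E\sup_f|\hat R-\bar R|\le C\sqrt{VM}/K$.

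Next, $\bar R-R_w^\circ$ is the average over ordered pairs $k\ne l$ of
$$t_{kl}(f)=\sum_{n=1}^{N_k-1}\omega_k(n,N_k)\ell_f(x_{k,n+1},S_k^n,S_l)-Kw_k\mathbf 1\{N_k\ge1\}e_{kl}(f).$$
This is the integral of $\ell_f$ against a signed measure of norm at most $B_k$. In the Poisson model, put $a_n=\mathbb E\ell_f(x_{k,n+1},S_k^n,S_l)\in[0,1]$. Since $N_k$ is independent of the documents,
$$\mathbb Et_{kl}(f)=\sum_{n\ge1}a_n\Big(\sum_{j>n}\omega_k(n,j)p_j(\lambda_k)-Kw_kp_n(\lambda_k)\Big).$$
Hence $|\mathbb Et_{kl}(f)|\le\beta_k$ in that model.

Following Hoeffding [13], write the average over all pairs as a mean of averages over lists of $\lfloor K/2\rfloor$ disjoint ordered pairs. Fix one list. Remove the first pair, if any, at which the running total of class probabilities exceeds $1/2$. That pair contributes at most $\mathbb EB_k\le\sqrt M$ to the expected supremum of the sum.

The pairs before it involve classes of total probability at most $1/2$, and so do the pairs after it. For each of these two blocks, Lemma 2 lets us pass to the Poisson model at the cost of a factor $2$. There the pairs are independent, and Lemma 1 gives
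$$\mathbb E\sup_f\Big|\sum_{\text{block}}t_{kl}(f)\Big|\le2\sum_k\beta_k+C\sqrt{VM}.$$
Dividing by $\lfloor K/2\rfloor$ finishes the proof. ∎

For the balanced risk we use weights $\omega_k(n,j)=-b(n,j)$ common to all classes, and we set $b(n,n)=1$. Then $\beta_k=\beta(\lambda_k)$ and $B_k\le B$, where
$$\beta(t)=\sum_{n\ge1}\Big|\sum_{j\ge n}b(n,j)p_j(t)\Big|,\qquad B=\sup_{j\ge1}\sum_{n=1}^j|b(n,j)|.$$

**Lemma 4.** *Let $r\ge1$ be an integer.*

*(a) For every $\lambda\ge0$, there are weights with $B\le e^{Cr}$ and $\sup_{t\ge\lambda}\beta(t)\le\frac2re^{-\sqrt{r\lambda}}+e^{-r}$.*

*(b) For $\lambda\ge e^2r$, there are weights with $B\le20\exp(2e\,r^{3/2}/\sqrt\lambda)$ and $\sup_{t\ge\lambda}\beta(t)\le4e^{-r}$.*

*Proof.* Differentiating the identity $\sum_jp_j(t+u)p_j(t+v)/p_j(t)=e^{uv/t}$ gives $\sum_jp_j^{(r)}(t)^2/p_j(t)=r!/t^r$. Since $p_j'=p_{j-1}-p_j$, the Cauchy–Schwarz inequality yields
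$$\sum_{n\in\mathbb Z}\Big|\sum_{i=0}^r(-1)^i\binom rip_{n+i}(t)\Big|\le(r/t)^{r/2}.\tag{1}$$

*(a)* For $n>14r$, take $b(n,n+i)=(-1)^i\binom ri$. These rows contribute at most $2^r$ to $B$. If $t\ge e^2r$, they contribute at most $e^{-r}$ to $\beta(t)$, by (1). If $t<e^2r$, they contribute at most
$$2^r\,\mathbb P(\mathrm{Poi}(t)>14r)\le2^{-13r}e^t\le e^{-r}.$$

For $n\le14r$, use the entire function
$$Q(t)=\Big(\frac{\sin\sqrt{rt}}{\sqrt{rt}}\Big)^2\,\frac{\cos\sqrt{r(t-\lambda)}}{\cosh\sqrt{r\lambda}}=\sum_{i\ge0}Q_it^i,\qquad Q_0=1.$$
Take $b(n,n+i)=Q_i\,(n+i)!/n!$, so that $\sum_jb(n,j)p_j(t)=p_n(t)Q(t)$. Since $\sum_{n\ge1}p_n(t)\le t$, these rows contribute at most $t|Q(t)|\le\frac2re^{-\sqrt{r\lambda}}$ to $\beta(t)$ when $t\ge\lambda$.

For complex $t$, we have $|\cos\sqrt{r(t-\lambda)}|\le e^{\sqrt{r|t|}}\cosh\sqrt{r\lambda}$, and hence $|Q(t)|\le e^{3\sqrt{r|t|}}$. Cauchy's estimate on the circle $|t|=i^2/r$ gives $|Q_i|\le(e^3r/i^2)^i$. Writing $i=yr$, we obtain
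$$|b(n,n+i)|\le\exp\Big(ry\log\frac{e^3(14+y)}{y^2}\Big)\le e^{Cr}.$$
There are only $14r$ such rows, so $B\le e^{Cr}$.

*(b)* For $0<h\le1$, let $H_h(z)=(1-z)/(1-(1-h)z)$. Its Taylor coefficients have $\ell_1$ norm $2$. On the unit circle, $|H_h|\le2/(2-h)\le\min(2,e^h)$. Put
$$h=e\sqrt{r/\lambda},\qquad h_1=\min(1,rh),\qquad b(z)=H_h(z)^rH_{h_1}(z)^2=\sum_{i\ge0}b_iz^i,$$
and take $b(n,n+i)=b_i$.

The function $b$ is $(1-z)^r$ times a series of $\ell_1$ norm at most $4h^{-r}$. By (1), $\beta(t)\le4h^{-r}(r/\lambda)^{r/2}=4e^{-r}$ for $t\ge\lambda$.

Differentiation gives
$$b'(z)=-\frac{rhH_h^{r+1}+2h_1H_h^rH_{h_1}}{(1-(1-h_1)z)^2}.$$
On the unit circle, the numerator has modulus at most $6rhe^{rh}$, and $|1-(1-h_1)z|^{-2}$ has mean at most $1/h_1$. The mean of $|b'|$ is therefore at most $6\max(1,rh)e^{rh}\le6e^{2rh}$. Hardy's inequality [14, §3.6] bounds $\sum_{i\ge1}|b_i|$ by $\pi$ times this mean. Hence $B\le20e^{2rh}$. ∎

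We now turn to lower bounds. The following objects are dual to the weights, in the spirit of [9].

**Definition 1.** An *admissible family* consists of a probability measure $\eta$ on $[\lambda,\infty)\setminus\{0\}$ with mean at most $2\max(1,\lambda)$, and finitely many signed measures $\nu_n$, indexed by $n\ge1$, with $\sum_n|\nu_n|\le\eta$. Writing $\eta_j=\int p_j\,d\eta$ and $\nu_{n,j}=\int p_j\,d\nu_n$, we also require
$$\chi:=\sum_n\sum_{j>n}\frac{\nu_{n,j}^2}{\eta_j}\le\frac{e^{-L}}5.$$
The *gap* of the family is $\delta=\sum_n\nu_{n,n}$. The *trivial family* has no $\nu_n$, and its $\eta$ is the point mass at $\max(1,\lambda)$.

**Lemma 5.** *If $m\ge C_0K\max(1,\lambda)$, then every admissible family gives $\mathcal E\ge c(\delta+\sqrt{V/K})$.*

*Proof.* **The prior.** Form $V$ groups of $J=\lfloor(K-1)/V\rfloor$ *active* classes. Between $1$ and $V$ *passive* classes remain. They share the leftover probability equally and always emit a dummy document.

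Draw $\sigma\in\{\pm1\}^V$ uniformly. Independently for each class $k$ in group $g$, draw $\lambda_k$ and signs $(\tau_{k,n})_{n\ge1}$ with density
$$1+\sigma_g\sum_n\tau_{k,n}\frac{d\nu_n}{d\eta}(\lambda_k)\tag{2}$$
with respect to the product of $\eta$ and fair signs.

In the actual model, condition this prior on $\Omega=\{\sum_{\text{active}}\lambda_k\le m/2\}$. Every class then has expected size at least $\lambda$. In the Poisson model, use the unconditioned prior. By Markov's inequality and Lemma 2, the two joint laws of the parameters and the active data are at total variation distance at most $6/C_0$. We take $C_0$ large enough that this is at most $1/200$.

**Documents and scorers.** We hide the signs by polynomial secret sharing [15]. Let $q$ be a large prime. For $n\le m$, let $G_{k,n}$ be a polynomial over $\mathbb F_q$ of degree $n$, with leading coefficient $\tau_{k,n}$ and independent uniform lower coefficients. A document of class $k$ in group $g$ is
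$$(g,\ u,\ G_{k,1}(u),\dots,G_{k,m}(u)),\qquad u\text{ uniform in }\mathbb F_q.$$
For $s\in\{\pm1\}^V$, let $f_s(x,A)=1$ if the following conditions hold, and let $f_s(x,A)=0$ otherwise:

- $n=|A|$ lies in $[1,m]$;
- $x$ and the documents of $A$ are not dummies, share a group $g$, and have distinct values of $u$;
- the polynomial of degree at most $n$ that interpolates their $n$-th polynomial coordinates has coefficient $s_g$ at $u^n$.

There are $2^V$ scorers, so the VC dimension is at most $V$.

Fix a nonempty active class $k$ in group $g$, a class $l\ne k$, and a fresh $x\sim P_k$. Two values of $u$ among $x$ and $S_k$ coincide with probability at most $(m+1)^2/q$. Each polynomial coordinate of $x$ is uniform given its $u$ and $S_l$, so $\max_sf_s(x,S_l)=1$ with probability at most $2/q$. Outside these events, $\ell_{f_s}(x,S_k,S_l)=\mathbf 1\{\tau_{k,N_k}\ne s_g\}$ for all $s$. Empty and passive classes have loss $1$ for all $s$.

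The expected excess risk of a rule returning $f_{\hat s}$ is therefore
$$\frac1K\sum_g\mathbb E(-\hat s_gD_g)_++O(m^2/q),\qquad D_g=\sum_{k\in g,\ N_k\ge1}\tau_{k,N_k}.\tag{3}$$

The values of $G_{k,n}$ at $n$ or fewer distinct points are independent and uniform, whatever $\tau_{k,n}$ is. The whole sample can thus be simulated from
$$O=\big(N_k,\ (\tau_{k,n})_{n<N_k}\big)_{k\text{ active}}.$$
So $\hat s$ is a randomized function of $O$. We extend this function arbitrarily to total counts above $m$, and work in the Poisson model.

**The trivial family.** Given $O$, the variable $D_g$ is a sum of independent fair signs. Each class is nonempty with probability at least $1-1/e$, so there are at least $J/2$ signs with probability at least $1/4$. The Paley–Zygmund inequality and symmetry give
$$\mathbb P(-\hat s_gD_g\ge\sqrt J/2)\ge1/96.\tag{4}$$

**A family with $\delta>8/\sqrt J$.** By (2), given $\sigma$, the variable $\sigma_gD_g$ has mean $J\delta$ and variance at most $J$. Hence $\sigma_gD_g\ge J\delta/2$ with probability at least $15/16$.

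Consider the part of $O$ that belongs to one class of group $g$. With respect to its law when all $\nu_n$ vanish, its density on $\{N_k=j\}$ is
$$1+\sigma_g\sum_{n<j}\tau_{k,n}\nu_{n,j}/\eta_j.$$
The corresponding $\chi^2$-divergence is exactly $\chi$. For the whole group, the divergence is at most $(1+\chi)^J-1\le e^{1/5}-1<1/4$. The laws under $\sigma_g=\pm1$ are thus at total variation distance at most $1/2$. The other groups are independent of $\sigma_g$, so
$$\mathbb P(\hat s_g\ne\sigma_g)\ge1/4.\tag{5}$$
Consequently,
$$\mathbb P(-\hat s_gD_g\ge J\delta/2)\ge3/16.\tag{6}$$

The bounds (4) and (6) lose at most $1/200$ in the actual model. Insert them in (3), use $K/2\le VJ\le K$, and let $q\to\infty$. Then (4) gives $\mathcal E\ge c\sqrt{V/K}$, which also covers the case $\delta\le8/\sqrt J$. In the other case, (6) gives $\mathcal E\ge c\delta$. ∎

**Lemma 6.** *If $\lambda\le L$, there is an admissible family, involving only $\nu_1$, with $\delta\ge cL^{-1}e^{-C\sqrt{\lambda L}}$ and $\eta_1\ge\frac12e^{-1-\lambda}$.*

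*Proof.* We match moments, as in [8]. Let
$$u=\max(\lambda,1/L),\qquad d=\lceil4e^7L\rceil,\qquad\Gamma=\exp(2d\sqrt{u/L}).$$
Let $T_d$ be the Chebyshev polynomial. By its extremal property, every polynomial $P$ of degree at most $d$ satisfies
$$|P(0)|\le T_d\Big(\frac{2L+u}{2L-u}\Big)\max_{[u,2L]}|P|\le\Gamma\max_{[u,2L]}|P|.$$
Here we used $T_d(1+y)\le e^{d\sqrt{2y}}$ and $u\le L$. By the Hahn–Banach theorem, there is a signed measure $\gamma$ on $[u,2L]$ with $\|\gamma\|\le\Gamma$ and $\int P\,d\gamma=P(0)$ for all such $P$.

Set $\nu_1(dt)=\frac{u}{2\Gamma t}\gamma(dt)$. Then $\|\nu_1\|\le1/2$ and $\int t\,d|\nu_1|\le u/2$. Let $\eta$ be $|\nu_1|$, with the remaining mass placed at $\max(1,\lambda)$. This gives the required bounds on the mean of $\eta$ and on $\eta_1$.

The moments of $\nu_1$ of orders $2,\dots,d+1$ vanish. Hence
$$\sum_j\nu_{1,j}z^j=\int e^{t(z-1)}d\nu_1=\int d\nu_1+\frac u{2\Gamma}(z-1)+\text{remainder},$$
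where the coefficients of the remainder have $\ell_1$ norm at most $\sum_{i>d}(4L)^i/i!\le e^{-5d}$.

Since $|\nu_{1,j}|\le\eta_j$, we get $\chi\le\sum_{j\ge2}|\nu_{1,j}|\le e^{-5d}\le e^{-L}/5$. Since $u/\Gamma\ge e^{-2d}/L$, we also get $\delta\ge u/(2\Gamma)-e^{-5d}\ge u/(4\Gamma)$. The claim follows from $u\ge1/L$ and $\sqrt{uL}\le1+\sqrt{\lambda L}$. ∎

**Lemma 7.** *If $\lambda\ge L$, there is an admissible family with*
$$\delta+e^{-L/2}\ge c\,e^{-L/2}\exp(cL^{3/2}/\sqrt\lambda).$$

*Proof.* The trivial family suffices when $\lambda>L^3$, so assume $\lambda\le L^3$. Put
$$r=L/120,\qquad\alpha=\sqrt{r/\lambda}\le\tfrac14,\qquad d=\lceil\sqrt{r\lambda}\rceil,\qquad\epsilon=2e^{-d\alpha^2/2}.$$
Then $d\alpha\le r+1$ and
$$e^{-r}\le\epsilon\le2\exp\big(-r^{3/2}/(2\sqrt\lambda)\big).\tag{7}$$

**A low-frequency sequence that stops abruptly.** Consider the Dolph–Chebyshev window [16],
$$Y(\theta)=2(\cos\alpha)^d\,e^{\mathrm id\theta/2}\,T_d\Big(\frac{\cos(\theta/2)}{\cos\alpha}\Big).$$
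It is a polynomial in $e^{\mathrm i\theta}$ with real coefficients and constant term $1$. For $2\alpha\le|\theta|\le\pi$, we have $|Y|\le2(\cos\alpha)^d\le\epsilon$. For all $\theta$,
$$|Y|\le(1+\sin\alpha)^d+(1-\sin\alpha)^d\le2e^{r+1}.$$
Let $y_j=\frac1{2\pi}\int_{-2\alpha}^{2\alpha}Y(\theta)e^{\mathrm ij\theta}d\theta$. Over the full circle, this integral would equal $1$ for $j=0$ and $0$ for $j\ge1$. Bessel's inequality therefore gives
$$|y_0-1|^2+\sum_{j\ge1}y_j^2\le\epsilon^2.\tag{8}$$

**Writing it as a Poisson mixture.** Let $\kappa=\lambda/(\lambda+1)$, $\rho=\kappa\cos2\alpha$ and $\zeta=\rho e^{\mathrm i\theta}$. For each integer $n\in[4\lambda,6\lambda]$, define the real function
$$v_n(t)=\frac1{2\pi}\int_{-2\alpha}^{2\alpha}Y(\theta)\,\zeta^{-n-1}e^{t(1-1/\zeta)}\,d\theta.$$
The number of such $n$ lies between $\lambda$ and $3\lambda$.

On the range of integration, $\mathrm{Re}(1/\zeta)\ge1+1/\lambda$. Also $\rho^{-n-1}\le e^{7+28r}$, because $\cos2\alpha\ge e^{-4\alpha^2}$. Thus
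$$|v_n(t)|\le Ce^{29r}e^{-t/\lambda}.\tag{9}$$
The identity $\int_0^\infty p_j(t)e^{t(1-1/\zeta)}dt=\zeta^{j+1}$ shows that $\int_0^\infty p_jv_n\,dt=\rho^{j-n}y_{j-n}$.

For $j\ge4\lambda$, the inequality $p_j(t)\le2^{-j}e^t$ gives $\int_0^\lambda p_j\,dt\le e^{-\lambda}e^{-0.15j}$. Since $e^{29r-\lambda}\le e^{-r}\le\epsilon$, we conclude that
$$\Big|\int_\lambda^\infty p_jv_n\,dt-\rho^{j-n}y_{j-n}\Big|\le C\epsilon\,e^{-0.15j}\qquad(j\ge n).\tag{10}$$

**The family.** For a small absolute constant $c_1$, define on $[\lambda,\infty)$
$$\eta(dt)=\lambda^{-1}e^{1-t/\lambda}dt,\qquad\nu_n(dt)=a\,v_n(t)\,dt,\qquad a=\frac{c_1e^{-L/2}}{\lambda\epsilon}.$$
The mean of $\eta$ is $2\lambda$. By (7) and (9),
$$\sum_n\frac{d|\nu_n|}{d\eta}\le Ca\lambda^2e^{29r}\le Cc_1L^3e^{-L/4},$$
which is at most $1$ for small $c_1$.

For $j\ge4\lambda$, Markov's inequality gives
$$\eta_j=\frac e\lambda\,\kappa^{j+1}\,\mathbb P(\mathrm{Poi}(\lambda+1)\le j)\ge\kappa^j/\lambda.$$
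For $j>n$, we have $\rho^{2(j-n)}\kappa^{-j}\le\kappa^{-n}\le e^6$ and $\kappa^{-j}\le e^{j/4}$. So (8) and (10) give $\sum_{j>n}\nu_{n,j}^2/\eta_j\le Ca^2\lambda\epsilon^2$. Summing over $n$ yields $\chi\le Cc_1^2e^{-L}$, and the family is admissible for small $c_1$.

Finally, (8) and (10) give $\nu_{n,n}\ge a(1-C_1\epsilon)$ for an absolute constant $C_1$. If $C_1\epsilon\le1/2$, then $\delta\ge c_1e^{-L/2}/(2\epsilon)$, and (7) proves the claim. Otherwise, (7) shows that $L^{3/2}/\sqrt\lambda$ is bounded, and the trivial family suffices. ∎

### A.2 Proofs

*Proof of Theorem 1.* The identity $(n+1)p_{n+1}(t)=tp_n(t)$ gives $\beta_k=0$. In both models,
$$\mathbb E\big[N_k^2\mathbf 1\{N_k\ge2\}\big]\le2\,\mathbb E[N_k(N_k-1)]\le2\lambda_k^2.$$
Hence $\mathbb EB_k^2\le6K^2w_k^2$, and Lemma 3 applies. ∎

*Proof of Theorem 2.* The lower bounds follow from Lemmas 5, 6 and 7. By Lemma 3, both the expected uniform error and the expected excess risk of Algorithm 1 are at most
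$$C\Big(\sup_{t\ge\lambda}\beta(t)+Be^{-L/2}\Big).$$

For (a), use Lemma 4(a) with $r=\lceil c_2L\rceil$, where $c_2$ is small enough that $B\le Ce^{L/4}$. The bound becomes $CL^{-1}e^{-c\sqrt{\lambda L}}+Ce^{-cL}$. Since $\lambda\le L$, the second term is absorbed after decreasing $c$.

For (b) with $\lambda\ge e^2L$, use Lemma 4(b) with $r=\lceil L/2\rceil$. For $L\le\lambda<e^2L$, the stated upper bound exceeds $1$ when $C$ is large. ∎

*Proof of Theorem 3.* Take $V=1$, the family of Lemma 6, and the prior (2), with $K-1$ active classes. Write $\tau_k=\tau_{k,1}$. Since $\lambda\le\sqrt{\lambda L}$,
$$\gamma:=\eta_1\delta\ge cL^{-1}e^{-C\sqrt{\lambda L}}.$$
Under the hypotheses of the theorem, $\gamma\ge K^{-1/4}$.

**Documents and scorers.** Documents lie in $\{\pm1\}^2\times[0,1]$, and the last coordinate is an independent uniform identifier. Each active class draws a fair sign once. If $\tau_k=+1$, the first word of its documents equals that sign and the second word is uniform. If $\tau_k=-1$, the roles are exchanged. The passive class emits uniform documents. The rule can simulate these, so we regard it as a randomized function of the active documents, extended arbitrarily to total counts above $m$.

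Work in the Poisson model. Let $\psi_\sigma(x,A)$ be the posterior probability, given $\sigma$ and $S_k=A$, that a fresh document of class $k$ has the same two words as $x$. Set $\psi_\sigma(x,\emptyset)=0$. Let $f_\sigma$ order the profiles by $\psi_\sigma$, breaking ties by their smallest identifier and placing the empty profile last. Since $\psi_\sigma$ takes countably many values, this order is realized by a real-valued scorer.

Let $\Delta$ be the part of $R(\hat F)-R(f_\sigma)$ that comes from pairs of active classes. The other pairs contribute at most $2/K$ in absolute value. Let $\bar\Delta$ be the conditional mean of $\Delta$ given $\sigma$, the documents and the randomness of the rule. Under this conditioning, the $P_k$ are independent, and $\Delta$ is a sum of one term per class, each bounded by $1/K$. Therefore
$$\mathbb E(\Delta-\bar\Delta)^2\le1/K.\tag{11}$$

At a document $x$, the conditional cost of an unordered pair $\{k,l\}$ is proportional to
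$$\psi_\sigma(x,S_k)\mathbf 1\{\hat F(x,k)\le\hat F(x,l)\}+\psi_\sigma(x,S_l)\mathbf 1\{\hat F(x,l)\le\hat F(x,k)\}.$$
The scorer $f_\sigma$ minimizes every such cost almost surely. All contributions to $\bar\Delta$ are therefore nonnegative.

**Conflicting pairs.** Call $(x,k,l)$ *critical* if $S_k$ and $S_l$ are singletons, $x$ agrees with $S_k$ in the first word only, and $x$ agrees with $S_l$ in the second word only. A single document carries no information on $\tau_k$. So for a critical triple,
$$\psi_\sigma(x,S_k)=\tfrac14(1+\sigma\delta/\eta_1),\qquad\psi_\sigma(x,S_l)=\tfrac14(1-\sigma\delta/\eta_1).$$
With probability $1-o(1)$ as $K\to\infty$, each of the four word pairs occurs in at least $K\eta_1/8$ singleton profiles. Every $x$ then has at least $(K\eta_1/8)^2$ critical pairs.

Let $\hat\sigma=+1$ if $\hat F(x,k)>\hat F(x,l)$ on at least half of the critical triples, with $x$ weighted uniformly. Let $\hat\sigma=-1$ otherwise. The documents can be simulated from $O$, so the argument for (5) gives $\mathbb P(\hat\sigma\ne\sigma)\ge1/4$.

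When $\hat\sigma\ne\sigma$, at least half of the critical triples are misordered. On the event of the preceding paragraph, this gives $\bar\Delta\ge c\eta_1^2\cdot\delta/\eta_1=c\gamma$. Together with (11), we obtain $\mathbb P(\Delta\ge c\gamma/2)\ge1/5$ for large $K$.

**Return to the actual model.** As in Lemma 5, this probability decreases by at most $1/200$. By Lemma 2, the actual joint law has density at most $2/\mathbb P(\Omega)\le4$ with respect to the Poisson one. Since $\Delta_-\le|\Delta-\bar\Delta|$, inequality (11) gives $\mathbb E\Delta_-\le4K^{-1/2}$ in the actual model. Hence, for large $K$,
$$\mathbb E\Big[R(\hat F)-\min_\pm R(f_\pm)\Big]\ge c\gamma-4K^{-1/2}-2/K\ge c\gamma/2.$$
This holds on average over the prior, and so for at least one distribution. ∎
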